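# LOCAL OPTIMALITY OF FRITZ-JOHN POINTS UNDER THE FJ1 CONDITION: A PARITY RULE AND COMPLEXITY RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birge, Qi and Wei proved that their variant of the Topkis-Veinott method converges to any accumulation point $z$ satisfying their FJ1 strong second-order sufficiency condition (FJ1-SSOSC). If $z$ is not a KKT point, it may or may not be a local minimum, and we ask how one can tell. Suppose that the data are analytic and that the Fritz-John multiplier at such a limit is unique up to scaling and strictly complementary. We show that, for sufficiently large weights, the distance from the $k$th iterate to $z$ has exact order $k^{-1/(p-1)}$ for an integer $p\ge2$, and that $z$ is a local minimum if and only if $p$ is odd. We then consider rational polynomial data and a given rational non-KKT point satisfying the FJ1-SSOSC. If the multiplier is unique up to scaling and at most one constraint is weakly active, testing local optimality is polynomially equivalent to testing the sign of an arithmetic circuit (PosSLP). For every other dimension of the multiplier cone and number of weakly active constraints, the test is coNP-hard, even with quadratic constraints.

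**Key Words.** Fritz-John point, feasible direction method, rate of convergence, local optimality, straight-line program.

**AMS subject classification.** 90C30, 90C60, 65K05.

## 1. Introduction

This paper concerns the problem

$$\min\{f_0(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid f_i(x)\le0,\ i\in I\},\tag{1.1}$$

where $I=\{1,\dots,m\}$ and the functions are smooth. For $z\in X$, let $I(z)$ be the set of active constraints. A Fritz-John (FJ) multiplier at $z$ is a nonzero vector $(\tau,u)\ge0$ such that $u_i=0$ for $i\notin I(z)$ and

$$\tau\nabla f_0(z)+\sum_{i\in I}u_i\nabla f_i(z)=0.$$

A point with such a multiplier is an FJ point. It is a KKT point if some multiplier has $\tau>0$. Put

$$G_2(z)=\{d\mid \nabla f_i(z)^Td\le0,\ i\in I(z)\cup\{0\}\},\qquad G_1(z)=\{d\in G_2(z)\mid\nabla f_0(z)^Td=0\}.$$

Following Birge, Qi and Wei [4], an FJ point satisfies the FJ1-SSOSC if $\tau\nabla^2f_0(z)+\sum u_i\nabla^2f_i(z)$ is positive definite on $G_1(z)$ for every multiplier. The FJ2-SSOSC requires the same on $G_2(z)$. The further equations listed in the cones of [4] hold automatically.

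These conditions were introduced to study the following variant of the method of Topkis and Veinott [22]. At $x^k\in X$, let $(d^k,v_k)$ solve

$$\begin{array}{ll}\min& v+\frac12d^TH_kd\\ \text{s.t.}&\nabla f_0(x^k)^Td\le c_0^kv,\\ &f_i(x^k)+\nabla f_i(x^k)^Td\le c_i^kv,\quad i\in I.\end{array}\tag{1.2}$$

Stop if $(d^k,v_k)=0$. Otherwise backtrack along $d^k$ from the unit step until the new point is feasible and passes the Armijo test with constant $\sigma\in(0,1)$. We call this Algorithm 1. As in [4], we always assume that

(A) the weights $c_i^k$ lie in a compact subinterval of $(0,\infty)$, and the symmetric matrices $H_k$ have eigenvalues in $[C_2,C_1]$, where $C_2>0$.

It is proved in [4] that accumulation points are FJ points, that the FJ1-SSOSC at one of them forces the whole sequence to converge, and that the FJ2-SSOSC implies strict local optimality. The two conditions coincide at a KKT point. Elsewhere they differ.

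**Example 1.1** For an integer $p\ge2$, minimize $x_1$ subject to $x_2^2-x_1^p\le0$. The origin has the following properties:

(a1) it is an FJ point but not a KKT point;

(b1) it satisfies the FJ1-SSOSC but not the FJ2-SSOSC;

(c1) it is the limit of sequences generated by Algorithm 1 (see Proposition 3.1);

(d1) it is a local minimum exactly when $p$ is odd.

This raises two questions about a limit at which only the FJ1-SSOSC holds. Do the iterates reveal whether it is a local minimum? How hard is it to decide this from the data?

We call $z$ an *FJ1 point* if it is an FJ point, is not a KKT point, and satisfies the FJ1-SSOSC. Its *type* is $(\mu,\kappa)$. Here $\mu$ is the dimension of the cone of multipliers, and $\kappa$ is the number of *weakly active* constraints, that is, indices $i\in I(z)$ with $u_i=0$ for every multiplier. An FJ1 point of type $(1,0)$ is *simple*. The non-KKT solutions in Examples 1.1, 1.2 and 4.1 of [4] are all simple. A point is *attainable* if it is the limit of an infinite sequence generated by Algorithm 1 under (A).

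Our answer to the first question is a parity rule. If the data are analytic and $x^k$ tends to a simple FJ1 point $z$, then $|v_k|$ has exact order $\|x^k-z\|^p$ for an integer $p\ge2$, and $z$ is a local minimum if and only if $p$ is odd. For large weights, $\|x^k-z\|$ has exact order $k^{-1/(p-1)}$. Thus the iterates determine whether there are nearby feasible points below the level $f_0(z)$, although they all stay above that level.

The answer to the second question involves two problems of Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [2]. A straight-line program (SLP) starts from $1$ and some variables and performs a list of additions, subtractions and multiplications. PosSLP asks whether an integer given by an SLP is positive. DegSLP asks whether a univariate polynomial given by an SLP has degree at most a given binary integer. For rational polynomial data and a given rational FJ1 point, we prove that testing local optimality is

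1. polynomial-time Turing equivalent to PosSLP for each of the types $(1,0)$ and $(1,1)$;
2. coNP-hard for each other type, and complete for the universal theory of the reals ($\forall\mathbb R$) when $\mu=1$ and $\kappa$ is unrestricted;
3. polynomial-time Turing equivalent to DegSLP for attainable points of type $(1,0)$, and coNP-hard for attainable points of type $(2,0)$.

All the lower bounds hold with a linear objective and quadratic constraints. In case 1, polynomially many exact arithmetic operations and comparisons suffice, although the Taylor coefficient that decides optimality may have order exponential in $n$.

These statements do not separate complexity classes. DegSLP reduces to PosSLP [2], and we know of no converse reduction. We also know of no proof that PosSLP is NP-hard; see [6] for a conditional result.

We next describe related work. Linear rates for methods of centers on regular convex problems go back to Pironneau and Polak [17]. Jia and Grimmer [11] bound the work needed to find approximate FJ points without a constraint qualification. These results do not address optimality of a non-KKT limit.

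Murty and Kabadi [14] and Pardalos and Schnitger [15] proved that testing local optimality is coNP-hard, using KKT points with many weakly active constraints. Ahmadi and Zhang [1] gave a polynomial-time test for unconstrained cubics. Guo, Kim, Jiao and Pham [10] gave an algebraic test for isolated KKT points under linear independence. Bürgisser and Cucker [5] studied the complexity of local properties of general semialgebraic sets. Reducing a degenerate extremal test to fewer variables is a classical idea [7]. Other borrowed techniques are credited where they occur.

In Section 2, we reduce local optimality at a class of FJ1 points to the sign of a function of one variable. In Section 3, we prove the parity rule. Sections 4 and 5 contain the upper and lower complexity bounds.

We write $\|\cdot\|$ for the Euclidean norm, and $a\asymp b$ if $cb\le a\le Cb$ for some positive constants $c,C$. These constants may change from line to line.

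## 2. Local structure of the feasible set

In Sections 2–4, $z$ is an FJ point but not a KKT point, the functions are analytic near $z$, and $f_0(z)=0$. Let $I_+$ be the set of active constraints that are not weakly active. When $\mu=1$, let $(0,u^*)$ be the multiplier with $\sum u_i^*=1$, and put

$$W=\sum_{i\in I_+}u_i^*\nabla^2f_i(z),\qquad T=\{d\mid\nabla f_i(z)^Td=0,\ i\in I_+\cup\{0\}\}.$$

**Definition 2.1** The point $z$ is *regular* if $\mu=1$, the gradients $\nabla f_i(z)$, $i\in I(z)\cup\{0\}$, have rank $|I(z)|$, and $W$ is positive definite on $T$.

If $\mu=1$, every linear relation among the gradients indexed by $I_+\cup\{0\}$ is a multiple of $(0,u^*)$. Indeed, we may take its coefficient of $\nabla f_0(z)$ to be nonnegative. Adding a large multiple of $(0,u^*)$ then gives an FJ multiplier. Since $G_1(z)=T$ when $\kappa=0$, every simple FJ1 point is regular.

We examine each level set of $f_0$ by means of the problem

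$$\min\{\eta\mid f_0(x)=t,\ f_i(x)\le\eta,\ i\in I(z)\}.\tag{2.1}$$

Its KKT conditions, in the unknown $\zeta=(x,\eta,\tau,u)$, are

$$\tau\nabla f_0(x)+\sum_{i\in I(z)}u_i\nabla f_i(x)=0,\qquad\sum_{i\in I(z)}u_i=1,\qquad f_0(x)=t,\tag{2.2}$$

$$u_i\ge0,\qquad\pi_i:=\eta-f_i(x)\ge0,\qquad u_i\pi_i=0,\qquad i\in I(z).\tag{2.3}$$

Here $\tau$ has no sign restriction. For $t=0$, one solution is $\zeta^0=(z,0,0,u^*)$.

**Proposition 2.1** *Let $z$ be regular.*

*(i) For small $|t|$, (2.2)–(2.3) has a unique solution $\zeta(t)=(x(t),\varphi(t),\tau(t),u(t))$ near $\zeta^0$, and it is continuous in $t$.*

*(ii) Let $I_+\subseteq J\subseteq I(z)$. The system formed by (2.2), $\pi_i=0$ for $i\in J$, and $u_i=0$ for $i\in I(z)\setminus J$ has a nonsingular Jacobian at $\zeta^0$. It therefore has a locally unique analytic solution $\zeta_J(t)$.*

*(iii) The point $z$ is a local minimum of (1.1) if and only if $\varphi(t)>0$ for all small $t<0$. The minimum is then strict.*

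**Proof:** Up to scaling, the only relation among the gradients is $(0,u^*)$, and $\sum u_i^*\ne0$. Hence the vectors $(\nabla f_0(z),0)$ and $(\nabla f_i(z),-1)$, $i\in I(z)$, are linearly independent. The common null space of those indexed by $I_+\cup\{0\}$ is $T\times\{0\}$. The Hessian of the Lagrangian of (2.1) is positive definite on this space.

These two facts make the KKT matrix in (ii) nonsingular. They are also the hypotheses of Robinson's theorem [18, Theorems 2.1 and 4.1], which gives a locally unique KKT solution depending continuously on the parameter. This proves (i).

By second-order sufficiency for (2.1), there is a closed ball $B$ centered at $z$ such that $\max_{i\in I(z)}f_i(x)>0$ whenever $x\in B\setminus\{z\}$ and $f_0(x)=0$. Take $B$ so small that the inactive constraints hold on it.

Since $\nabla f_0(z)\ne0$, the set $\{f_0=t\}$ contains a point within $O(|t|)$ of $z$. The minimizers of $\max_{i\in I(z)}f_i$ on $B\cap\{f_0=t\}$ therefore tend to $z$ as $t\to0$. By linear independence, they have KKT multipliers tending to $(0,u^*)$. Hence (i) gives

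$$\varphi(t)=\min\Big\{\max_{i\in I(z)}f_i(x)\ \Big|\ x\in B,\ f_0(x)=t\Big\}.$$

Thus $X\cap B$ meets the level $t$ exactly when $\varphi(t)\le0$, and in that case it contains $x(t)$. At level $0$ it contains only $z$. This proves (iii). Q.E.D.

Let $z$ now be simple. Then $\zeta=\zeta_{I(z)}$ is analytic, and $f_i(x(t))=\varphi(t)$ for $i\in I(z)$. Differentiating these equations and using (2.2), we get

$$\varphi'(t)=-\tau(t),\qquad\varphi(0)=\varphi'(0)=0.\tag{2.4}$$

For $x\in X$ near $z$, define

$$t=f_0(x),\qquad e=x-x(t),\qquad s=-\sum_{i\in I(z)}u_i(t)f_i(x),\qquad E=-\varphi(t)-s.$$

Since $u_i^*>0$ on $I(z)$, we have $s\asymp\max_{i\in I(z)}|f_i(x)|$.

**Lemma 2.1** *If $z$ is simple and $x\in X$ is near $z$, then*

$$c\|e\|^2-Cs^2\le E\le C\|e\|^2,\tag{2.5}$$

$$-\varphi(t)\asymp\|e\|^2+s,\qquad\|x-z\|\asymp|t|.\tag{2.6}$$

**Proof:** The function $\tau(t)f_0+\sum u_i(t)f_i$ is stationary at $x(t)$, and its increment from $x(t)$ to $x$ is $E$. Thus $E=\frac12e^TWe+o(\|e\|^2)$ as $x\to z$. Moreover,

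$$\nabla f_0(z)^Te=o(\|e\|),\qquad\nabla f_i(z)^Te=f_i(x)-\varphi(t)+o(\|e\|)=O(s)+o(\|e\|),\quad i\in I(z).$$

The last equality uses $\varphi(t)=-s-E$. Hence the distance from $e$ to $T$ is $O(s)+o(\|e\|)$, and positive definiteness on $T$ gives (2.5).

Adding $s$ to (2.5) gives the first part of (2.6). By (2.4), it follows that $\|e\|=O(|t|)$ and so $\|x-z\|=O(|t|)$. The reverse bound holds because $f_0$ is locally Lipschitz. Q.E.D.

**Lemma 2.2** *Let $z$ be an FJ1 point of type $(1,1)$. Either $z$ is regular, or deleting the weakly active constraint makes it simple and does not affect its local optimality.*

**Proof:** Let $j$ be the weakly active index. For each $d\in T$, one of $\pm d$ lies in $G_1(z)$. Hence $W$ is positive definite on $T$, and $z$ is simple after the deletion.

If $z$ is not regular, then

$$\nabla f_j(z)=\beta_0\nabla f_0(z)+\sum_{i\in I_+}\beta_i\nabla f_i(z).$$

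Here $\beta_0>0$, since otherwise this relation and a large multiple of $(0,u^*)$ would give a multiplier with $u_j>0$. At feasible points of the reduced problem near $z$, Lemma 2.1 gives $\|x-z\|=O(|t|)$ and $f_i(x)=O(t^2)$ for $i\in I_+$. Therefore $f_j(x)=\beta_0t+O(t^2)$. The deleted constraint thus holds automatically when $t<0$. Q.E.D.

## 3. The rate of convergence and the optimality of the limit

In this section $z$ is simple. Dropping the index $k$, let $\nu_0,\dots,\nu_m\ge0$ be KKT multipliers of (1.2). They satisfy

$$Hd+\sum_{i=0}^m\nu_i\nabla f_i(x)=0,\qquad\sum_{i=0}^mc_i\nu_i=1,\qquad -v=d^THd+\sum_{i=1}^m\nu_i|f_i(x)|.\tag{3.1}$$

The last equation follows by summing the complementarity conditions.

**Lemma 3.1** *Fix the bounds in (A). For $x\in X$ near $z$ with $t=f_0(x)>0$,*

$$|v|\asymp|\varphi(t)|\asymp s+\|d\|^2.\tag{3.2}$$

*Moreover, $\nu_i=0$ for inactive constraints. With $\theta=(\sum_{i\ge1}\nu_i)^{-1}$ and $\hat\nu=\theta\nu$, we have*

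$$\|e\|+|\hat\nu_0-\tau(t)|+\sum_{i\in I(z)}|\hat\nu_i-u_i(t)|=O(\|d\|+s).\tag{3.3}$$

*The estimate $|v|=O(|\varphi(t)|)$ uses only the lower bounds in (A).*

**Proof:** By (2.6), $\varphi(t)\le0$. By analyticity, either $\varphi\equiv0$ or $\varphi$ is negative and decreasing just to the right of $0$. In both cases $\tau(t)\ge0$.

Multiply the constraints of (1.2) by $\tau(t)$ and $u_i(t)$ and add. Since $\tau(t)\nabla f_0(x)+\sum u_i(t)\nabla f_i(x)=O(\|e\|)$, relations (2.6) and (3.1) give

$$|v|\le C(s+\|e\|\|d\|)\le C\big(|\varphi(t)|+|\varphi(t)|^{1/2}|v|^{1/2}\big).$$

Thus $|v|=O(|\varphi(t)|)$.

In particular, $(d,v)\to0$ as $x\to z$, and inactive constraints have zero multipliers. By (3.1), every accumulation point of $\nu$ is an FJ multiplier at $z$. Hence $\theta\asymp1$ and $\hat\nu\to(0,u^*)$. Another use of (3.1) gives $|v|\asymp s+\|d\|^2$.

The vector $(x,0,\hat\nu)$ is close to $\zeta^0$. It satisfies the system defining $\zeta_{I(z)}(t)$ with residual $O(\|d\|+s)$. Nonsingularity of the Jacobian gives (3.3). Finally, (2.6) and (3.3) imply $|\varphi(t)|=O(s+\|d\|^2)$. Q.E.D.

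**Proposition 3.1** *A simple FJ1 point of an analytic problem is attainable if and only if $\varphi(t)<0$ for all small $t>0$. In that case, take all weights equal to $1$ and $H_k$ equal to $h$ times the identity, with $h$ large. Then Algorithm 1 converges to $z$ from every sufficiently close feasible point with $f_0>0$.*

**Proof:** An infinite sequence tending to $z$ has $f_0(x^k)>0$ and $v_k\ne0$. Necessity follows from (2.6), (3.2) and analyticity.

Conversely, let $\varphi(t)<0$ for small $t>0$. The points $x(t)$ are then feasible starting points. By (2.4), (3.1) and Lemma 3.1, $\|d\|\le Ct/\sqrt h$, with $C$ independent of $h\ge1$. Fix $h$ so large that a step along $d$ of size at most one changes $f_0$ by at most $t/2$.

Write $t_k=f_0(x^k)$. If $x^1$ is close enough to $z$, induction with (2.6) gives

$$t_k/2\le t_{k+1}<t_k,\qquad\|x^k-z\|\le Ct_k.$$

The method never stops, by (3.2). Every accumulation point is an FJ point [4, Theorem 3.1], and (1.2) has $v=0$ at an FJ point. By (3.2), such a point cannot have $f_0>0$. Thus $t_k\to0$ and $x^k\to z$. Q.E.D.

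**Theorem 3.1** *Suppose that (A) holds and that Algorithm 1 generates an infinite sequence converging to a simple FJ1 point $z$, near which the data are analytic. Then there is an integer $p\ge2$, depending only on the problem and $z$, with the following properties.*

*(i) $|v_k|\asymp\|x^k-z\|^p$.*

*(ii) If $p$ is odd, then $z$ is a strict local minimum. If $p$ is even, then $z$ is not a local minimum.*

*(iii) Let $L_i$ be a Lipschitz constant of $\nabla f_i$ near $z$. If, for all large $k$,*

$$c_0^k\ge\frac{2L_0}{C_2(1-\sigma)},\qquad c_i^k\ge\frac{2L_i}{C_2},\quad i\in I,\tag{3.4}$$

*then*

$$\|x^k-z\|\asymp f_0(x^k)-f_0(z)\asymp k^{-1/(p-1)}.$$

**Proof:** By Proposition 3.1 and (2.4), $\varphi(t)=-at^p+O(t^{p+1})$ with $a>0$ and $p\ge2$. Part (i) follows from (2.6) and (3.2). Part (ii) follows from Proposition 2.1(iii).

For (iii), note that (3.2) gives only $\|d^k\|=O(t_k^{p/2})$, where $t_k=f_0(x^k)$. We shall improve this to $O(t_k^p)$. Let $s_k,E_k$ be the values of $s,E$ at $x^k$, and put

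$$\varphi_k=\varphi(t_k),\qquad r_k=\|d^k\|,\qquad R_k=(r_k+s_k)(r_k^2+s_k).$$

Below, $k$ is large. Under (3.4) the unit step is accepted [4, Theorem 5.1]. That argument uses Lipschitz constants only on the segment from $x^k$ to $x^k+d^k$, which is close to $z$.

We have $\theta=\sum_{i\ge0}c_i^k\hat\nu_i$, so (3.4) gives $\sum_{i\ge1}\hat\nu_iL_i\le\theta C_2/2$. Taylor's formula, (3.1) and complementarity yield

$$\begin{aligned}\sum_{i\in I(z)}\hat\nu_i\big(f_i(x^{k+1})-f_i(x^k)\big)&\le-\theta(d^k)^TH_kd^k+\hat\nu_0c_0^k|v_k|+\tfrac14\theta C_2r_k^2\\&\le-\alpha r_k^2+\hat\nu_0c_0^k|v_k|\end{aligned}$$

for a constant $\alpha>0$. By (3.3), both $u_i(t_k)$ and $u_i(t_{k+1})$ equal $\hat\nu_i+O(r_k+s_k)$. By (2.6), the constraint values in this sum are $O(|\varphi_k|)$. Using (3.2), we obtain

$$s_{k+1}-s_k\ge\alpha r_k^2-\hat\nu_0c_0^k|v_k|-CR_k.\tag{3.5}$$

The last two terms are $o(s_k+r_k^2)$, because $\hat\nu_0\to0$. Hence

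$$s_{k+1}\ge(1-o(1))s_k+\tfrac{\alpha}{2}r_k^2>0.\tag{3.6}$$

We next claim that

$$\varphi_{k+1}-\varphi_k\ge\hat\nu_0c_0^k|v_k|-o(r_k^2)-CR_k.\tag{3.7}$$

If $\hat\nu_0=0$, this holds because $\varphi$ is decreasing and $t_{k+1}<t_k$. If $\hat\nu_0>0$, the first constraint of (1.2) is active, so $t_k-t_{k+1}=c_0^k|v_k|+O(r_k^2)$. Since $\tau(t_k)\to0$, (2.4) gives

$$\varphi_{k+1}-\varphi_k=\tau(t_k)c_0^k|v_k|+o(r_k^2)+O(v_k^2).$$

Now (3.7) follows from (3.2) and (3.3).

For every $\varepsilon>0$, we eventually have $R_k\le\varepsilon r_k^2+C_\varepsilon s_k^2$. Adding (3.5) and (3.7) therefore gives

$$E_{k+1}\le E_k-\tfrac\alpha2r_k^2+Cs_k^2.\tag{3.8}$$

By (2.5) and (3.3), $E_k\le C(r_k^2+s_k^2)$. Thus $E_{k+1}\le(1-\beta)E_k+Cs_k^2$ for some $\beta\in(0,1)$. By (3.6), the numbers $b_k=\max\{E_k,0\}/s_k^2$ satisfy

$$b_{k+1}\le(1+o(1))\big((1-\beta)b_k+C\big),$$

and so they are bounded. Since $E_{k+1}\ge-Cs_{k+1}^2$, (3.8) now gives

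$$r_k^2\le C(s_k^2+s_{k+1}^2)\le C\varphi_k^2.$$

Hence $t_k-t_{k+1}=O(t_k^p)$. The Armijo test gives the reverse bound $t_k-t_{k+1}\ge\sigma c_0^k|v_k|\ge ct_k^p$. Therefore $t_{k+1}^{1-p}-t_k^{1-p}\asymp1$. Summing and using (2.6) proves (iii). Q.E.D.

**Remark 3.1** The FJ2-SSOSC never holds at an attainable simple point. At a simple point it implies $\varphi''(0)=x'(0)^TWx'(0)>0$, so that $z$ is isolated in $X$. This is the situation in [4, Example 1.2]. In [4, Example 1.1], on the other hand, $\varphi(t)=-t^5/2+O(t^6)$, and the rate under (3.4) is exactly of order $k^{-1/4}$.

**Remark 3.2** The parity rule fails for the types $(1,1)$ and $(2,0)$. For $f_0=x_1$ and $f_1=(x_2-x_1)^2-x_1^4$, the origin is simple and attainable, with $p=4$. Add the constraint $-x_2\le0$. Along a sequence converging to the origin, $x_2=x_1+O(x_1^2)$, $d=O(x_1^2)$ and $v=O(x_1^4)$. The late iterations are therefore unchanged, yet the origin becomes a strict local minimum of type $(1,1)$. For type $(2,0)$, take $n=1$, $f_0=x$ and $f_1=-x^4$, and add $-x^3\le0$.

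## 4. Testing local optimality

The input now consists of a rational point $z$ and polynomials $f_0,\dots,f_m$. The polynomials are listed by monomials, with rational coefficients and unary exponents. The hypotheses on $z$ are promised and need not be verified by the algorithm.

The next lemma uses Newton's method on power series, as in Kung and Traub [13]. Newton's method has been combined with PosSLP for other exact decision problems in [2, 8].

**Lemma 4.1** *Let $F:\Re\times\Re^N\to\Re^N$ and $g:\Re^N\to\Re$ be polynomial, with rational coefficients and degrees at most $D$. Let $\zeta^0$ be rational, with $F(0,\zeta^0)=0$ and $F_\zeta(0,\zeta^0)$ nonsingular. Let $\zeta(t)$ be the implicit solution and $\psi(t)=g(\zeta(t))$.*

*(i) The sign of $\psi(t)$ for small $t<0$ can be found in polynomial time with a PosSLP oracle.*

*(ii) If $\psi\not\equiv0$, its order at $0$ can be found in polynomial time with a DegSLP oracle.*

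**Proof:** Suppose that $\psi(0)=0$ and $\psi\not\equiv0$. Then $(0,\zeta^0)$ is an isolated complex solution of the $N+1$ equations $F=0$, $g=0$. Its multiplicity is the order of $\psi$. By Bézout's inequality, the multiplicity of an isolated solution is at most the product of the degrees [9, Section 12.3]. Thus either $\psi\equiv0$ or its order is less than $K=D^{N+1}+1$.

Starting from $\zeta_0=\zeta^0$ and $Z_0=F_\zeta(0,\zeta^0)^{-1}$, define polynomials in $t$ by

$$\zeta_{r+1}=\zeta_r-Z_rF(t,\zeta_r),\qquad Z_{r+1}=2Z_r-Z_rF_\zeta(t,\zeta_{r+1})Z_r.$$

By induction, $\zeta_r\equiv\zeta(t)$ and $Z_r\equiv F_\zeta(t,\zeta(t))^{-1}$ modulo $t^{2^r}$. Indeed, each new error is a sum of terms containing two factors divisible by $t^{2^r}$.

Take the least $r$ with $2^r>K$. Then $P(t)=g(\zeta_r(t))$ agrees with $\psi$ modulo $t^{K+1}$. It is given by an SLP of polynomial length with rational constants. Carrying numerators and positive denominators separately removes these constants, at the cost of a positive factor.

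For (i), $\psi(t)>0$ for small $t<0$ exactly when the lowest nonzero coefficient of $P(-t)-t^K$ is positive. This includes the case $\psi\equiv0$, where that coefficient is $-1$. Let $\tilde P\in\mathbb Z[t]$ be a positive multiple of this polynomial, given by an SLP of length $\ell$. The absolute values of its coefficients sum to at most $2^{2^\ell}$. Hence its lowest nonzero coefficient has the sign of $\tilde P(2^{-2^{\ell+1}})$. Repeated squaring and arithmetic on fractions turn this into one PosSLP query. A second query, for $-g$, determines the sign.

For (ii), $\psi$ and $P$ have the same order. Arithmetic on fractions expresses a positive multiple of $P(1/t)$ as $P_1(t)/t^q$, where $P_1$ is given by an SLP and $q$ is known in binary. The order is $q-\deg P_1$, which is found by binary search. Q.E.D.

To apply the lemma to $\varphi$, we must find the correct one of the $2^\kappa$ systems in Proposition 2.1(ii). We do so by fixing one index at a time from a rounded problem, an idea due to Tardos [21] in linear programming.

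**Theorem 4.1** *Local optimality of a regular point, with any number of weakly active constraints, can be decided in polynomial time with a PosSLP oracle.*

**Proof:** We maintain a partition $I(z)=J\cup J'\cup U$ such that, for all small $t<0$, the solution $\zeta(t)$ has $\pi_i=0$ on $J$ and $u_i=0$ on $J'$. Initially $J=I_+$ and $J'=\emptyset$.

Suppose that $U\ne\emptyset$. In the system defining $\zeta_J$, replace $u_U=0$ by $u_U=\omega$. Its solution is analytic in $(t,\omega)$, and it equals $\zeta(t)$ when $\omega=u_U(t)$. Its slacks satisfy

$$\pi_U=q(t)+(A+o(1))\omega\qquad\text{as }(t,\omega)\to0,\tag{4.1}$$

where $q(t)$ is the value of $\pi_U$ along $\zeta_J(t)$.

To compute $A$, let $\tilde W$ be the Hessian of the Lagrangian of (2.1) at $\zeta^0$. Let the columns of $Z$ form a rational basis of the common null space of the constraint gradients of (2.1) indexed by $J\cup\{0\}$. Let $V$ have as columns the gradients indexed by $U$. Differentiation gives

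$$A=V^TZ(Z^T\tilde WZ)^{-1}Z^TV.$$

By linear independence and regularity, $A$ is positive definite. It is rational and computable in polynomial time.

For $\omega=u_U(t)$, complementarity and (4.1) give $\omega^T(A+o(1))\omega=-q(t)^T\omega$. Hence $\|u_U(t)\|=O(\|q(t)\|)$. We can test whether $q\equiv0$ by Lemma 4.1. If so, $\zeta(t)=\zeta_J(t)$ for small $t<0$, and the search ends.

Otherwise $q(t)/\|q(t)\|_\infty$ has a limit $\bar q$ as $t\uparrow0$. The vector $(u_U(t),\pi_U(t))/\|q(t)\|_\infty$ is bounded. By (4.1), it converges to the unique solution $(\bar\omega,\bar\pi)$ of

$$\omega\ge0,\qquad\pi=\bar q+A\omega\ge0,\qquad\omega^T\pi=0.\tag{4.2}$$

Since $\|\bar q\|_\infty=1$, some component of this solution is at least $\delta=(1+\|A\|_\infty)^{-1}$.

Changing $\bar q$ by $\Delta$ changes $\bar\omega$ by at most $\|A^{-1}\|\|\Delta\|$, by strong monotonicity. Hence polynomially many bits of $\bar q$ determine every component of $(\bar\omega,\bar\pi)$ within $\delta/3$. Lemma 4.1 supplies these bits. The signs of $q_i$ and $q_i\pm q_j$ identify a component $q_j$ of largest absolute value. The signs of $q_i-cq_j$, for rational $c$, then permit bisection.

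With $\bar q$ replaced by its approximation, (4.2) is the optimality system of a rational convex quadratic program. It can be solved exactly in polynomial time [12]. The largest component of its solution is at least $2\delta/3$, so the corresponding component of $(\bar\omega,\bar\pi)$ is positive. If that component is $\bar\omega_i$, move $i$ to $J$. If it is $\bar\pi_i$, move $i$ to $J'$. By complementarity, the partition keeps its property.

After at most $\kappa$ rounds, $\zeta(t)=\zeta_J(t)$ for small $t<0$. Lemma 4.1 gives the sign of $\varphi(t)$, and Proposition 2.1(iii) gives the answer. Q.E.D.

**Corollary 4.1** *Testing local optimality of FJ1 points of type $(1,0)$ or $(1,1)$ is polynomial-time Turing reducible to PosSLP. For attainable points of type $(1,0)$, it is polynomial-time Turing reducible to DegSLP.*

**Proof:** The multiplier is found by linear programming, and the rank by elimination. The first statement follows from Lemma 2.2 and Theorem 4.1. For the second, compute the order $p$ of $\varphi$ by Lemma 4.1(ii) and apply Theorem 3.1(ii). Q.E.D.

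## 5. Lower bounds

In this section the objective is a coordinate $t$, and the point tested is the origin. Tarasov and Vyalyi [20] encoded arithmetic circuits by inequalities in their study of semidefinite feasibility. We need an encoding that contributes only one ray of multipliers, however long the circuit is.

**Lemma 5.1** *Let $S\in\mathbb Z[Y_1,\dots,Y_r]$ be given by an SLP. Let $a_1,\dots,a_r,b$ be linear or quadratic forms in $\xi=(t,y)$, with $b\not\equiv0$, and let $Q$ be a quadratic form, all with integer coefficients. One can construct in polynomial time quadratic polynomials $g_0,\dots,g_N$ in $(\xi,w)$, $w\in\Re^N$, vanishing at the origin and having the following properties.*

*(i) For $j\ge1$, the linear part of $g_j$ is $w_j$. Moreover, $\sum_{j=0}^Ng_j=Q(\xi)+w_{N-1}w_N$.*

*(ii) For some integer $q\ge1$, the function*

$$\Psi(\xi)=Q(\xi)+b^{2q}S(a_1/b,\dots,a_r/b)$$

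*is a polynomial. Every solution of $g\le0$ near the origin has $\Psi(\xi)\le0$. Conversely, there is a polynomial map $w(\xi)$, with $w(0)=0$, such that $\Psi(\xi)\le0$ implies $g(\xi,w(\xi))\le0$.*

*(iii) If $\xi=t$, the origin is a simple FJ1 point of $\min\{t\mid g\le0\}$, and $\Psi(t)=(N+1+o(1))\varphi(t)$.*

**Proof:** Run the SLP on fractions, starting from $1=b/b$ and $Y_i=a_i/b$ and using

$$\frac AB\pm\frac{A'}{B'}=\frac{AB'\pm A'B}{BB'},\qquad\frac AB\cdot\frac{A'}{B'}=\frac{AA'}{BB'}.$$

Introduce a variable for each quadratic input and for each new numerator and denominator. This gives a recursion $w_j=h_j(\xi,w_1,\dots,w_{j-1})$ in which every $h_j$ is a quadratic form. Let $w(\xi)$ be its solution. We may assume that the SLP has at least one operation. The last two variables are then $b^qS(a/b)$ and $b^q$. Define

$$g_j=w_j-h_j\quad(1\le j\le N),\qquad g_0=Q+w_{N-1}w_N-\sum_{j=1}^Ng_j.$$

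This proves (i).

Since the recursion is triangular, $(\xi,g_1,\dots,g_N)$ is a polynomial coordinate system. The gradient of $w_{N-1}w_N$ vanishes at the origin. Hence, near the origin,

$$\sum_{j=0}^Ng_j=\Psi(\xi)+o\Big(\sum_{j=1}^N|g_j|\Big).\tag{5.1}$$

If $g_1,\dots,g_N\le0$, it follows that $g_0\ge\Psi(\xi)$. At $w=w(\xi)$, we have $g_1=\dots=g_N=0$ and $g_0=\Psi(\xi)$. This proves (ii).

For (iii), the multipliers have $\tau=0$ and $u_0=\dots=u_N$, and $G_1(0)=\{0\}$. The origin is therefore simple. Along $x(t)$ every $g_j$ equals $\varphi(t)$, and (5.1) gives the last assertion. Q.E.D.

Perrucci and Sabia [16] used Chebyshev polynomials to show that detecting real roots of a univariate SLP is NP-hard. We need the following variant of their result.

**Lemma 5.2** *Given an SLP for $S\in\mathbb Z[Y]$ with $S(1)>0$, it is NP-hard to decide whether $S(Y)\le0$ for some $Y\in[-1,1]$.*

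**Proof:** Take a graph with $\ell$ edges and an integer $K$ with $1\le K\le\ell$. Let $T_M$ be the Chebyshev polynomial of degree $M=4\ell$. Assign to the vertices the polynomials $Y_1=Y$, $Y_{j+1}=T_M(Y_j)$, and put

$$S=2K-1-\sum_{\text{edges }ij}(1-Y_iY_j).$$

Then $S(1)=2K-1>0$. The sum is multilinear in the $Y_j$, so its maximum on the cube is twice the size of a maximum cut. If every cut has fewer than $K$ edges, then $S\ge1$ on $[-1,1]$.

The map $T_M$ sends each of the intervals $\pm[\cos(\pi/M),1]$ onto $[-1,1]$. By choosing preimages, we can give the $Y_j$ any prescribed signs, with $|Y_j|\ge\cos(\pi/M)$. For a cut with at least $K$ edges, the sum is then at least $K(2-\pi^2/M^2)\ge2K-1$. Hence $S\le0$ at that point. Q.E.D.

**Theorem 5.1** *For problems with a linear objective and quadratic constraints, testing local optimality of an FJ1 point is*

*(i) PosSLP-hard for each of the types $(1,0)$ and $(1,1)$;*

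*(ii) DegSLP-hard for attainable points of type $(1,0)$;*

*(iii) coNP-hard for each fixed type with $\mu\ge2$, and for attainable points of type $(2,0)$;*

*(iv) coNP-hard for each fixed type $(1,\kappa)$ with $\kappa\ge2$, and $\forall\mathbb R$-complete when $\mu=1$ and $\kappa$ is unrestricted.*

**Proof:** In the constructions below, no constraint has a linear term in $t$. Adding copies of $t\le0$ therefore raises $\kappa$ without changing $\mu$, the FJ1-SSOSC or local optimality.

(i) Let $S$ be the integer to be tested. Apply Lemma 5.1 with $\xi=t$, $b=t$ and $Q=0$. Then $\Psi=t^{2q}S$, and the origin is a local minimum exactly when $S>0$. Its type is $(1,0)$. Adding $t\le0$ gives type $(1,1)$.

(ii) Given an SLP for $P$ and a binary integer $D\ge0$, put

$$S(Y)=-P(Y)^2-Y^{2D+1}.$$

Take $\xi=t$, $a_1=t$, $b=t^2$ and $Q=0$. Then $\Psi(t)$ has the sign of $S(1/t)$. It is negative for small $t>0$, so the origin is attainable by Lemma 5.1(iii) and Proposition 3.1. For small $t<0$, it is positive exactly when $\deg P\le D$.

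(iii) Take $S$ from Lemma 5.2. Apply Lemma 5.1 to the polynomial $-Y_2S(1-2Y_1Y_2^2)$, with $y\in\Re$, $(a_1,a_2,b)=(y^2,t,t^2)$ and $Q=0$. Add the constraints

$$y-t^2\le0,\qquad-y-t^2\le0.\tag{5.2}$$

The multipliers have $\tau=0$, one common value on the $g_j$, and another on (5.2). Also $G_1(0)=\{0\}$. Thus the origin is an FJ1 point of type $(2,0)$. Since

$$\Psi=-t^{4q-1}S(1-2y^2/t^4),$$

the origin is a local minimum exactly when $S>0$ on $[-1,1]$.

To prove attainability, first set $y=0$ and omit (5.2). Because $S(1)>0$, Lemma 5.1(iii) and Proposition 3.1 give an infinite sequence converging to the origin, with $p=4q-1\ge3$. Along it, $v=O(t^3)$ and $d=O(t^{3/2})$.

Now restore $y$ and (5.2), keeping unit weights and the same multiple of the identity for $H_k$. The $g_j$ depend on $y$ only through $y^2$. The same directions, with $d_y=0$, therefore solve the full subproblems provided that $-t^2-2td_t\le v$. This holds for small $t$. The trial points also satisfy (5.2). Hence the origin is attainable in the full problem.

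To raise $\mu$ by one, add a variable $y'$ and the constraints $\pm y'\le0$. The cone $G_1(0)$ remains $\{0\}$.

(iv) Let $S$ have $r$ variables. Take $y\in\Re^{r+1}$ and apply Lemma 5.1 with

$$b=\sum_{i=1}^{r+1}y_i,\qquad a_i=2ry_i-b,\qquad Q=(b+t)^2.$$

Add the constraints $-y_i\le0$. The multiplier is unique up to scaling. It has $\tau=0$ and vanishes on these $r+1$ constraints. The cone $G_1(0)$ is given by $d_t=0$, $d_w=0$ and $d_y\ge0$. On it, the Hessian form of $\sum g_j$ is $2(\sum_i d_{y_i})^2$, which is positive for $d\ne0$. Thus the origin is an FJ1 point of type $(1,r+1)$.

As $y$ ranges over the nonzero nonnegative vectors, $a/b$ ranges over a simplex $\Delta\supseteq[-1,1]^r$. If $S>0$ on $\Delta$, then $\Psi\le0$ and $y\ge0$ force $y=0$ and $t=0$. If $S\le0$ somewhere on $\Delta$, scale the corresponding $y$ towards zero and take $t=-b$. This gives better feasible points tending to the origin. Hence the origin is a local minimum exactly when $S>0$ on $\Delta$.

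For $r=1$, we have $\Delta=[-1,1]$. Lemma 5.2 then gives coNP-hardness for type $(1,2)$, and hence for each larger $\kappa$.

For unrestricted $r$, we use the fact that deciding whether integer quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [19]. With one extra variable, the ball condition becomes the equation of a unit sphere. Let $S$ be the sum of the squares of all these equations. Its zeros lie in $[-1,1]^r$, which proves $\forall\mathbb R$-hardness.

It remains to prove membership. Let $L$ be the input size, and let $\varrho$ be the distance from $z$ to the set of better feasible points. If $\varrho$ is finite and positive, then by elimination of one block of quantifiers [3, Theorem 14.16] it is a root of a nonzero integer polynomial with coefficients of bit size $2^{L^{O(1)}}$. Thus either $\varrho=0$ or $\varrho>\varepsilon:=2^{-2^{L^C}}$, for a fixed $C$. The number $\varepsilon$ is defined by polynomially many squarings. Failure of local optimality is therefore expressed by an existential sentence of polynomial size, namely that a better feasible point lies within $\varepsilon$ of $z$. Q.E.D.

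Corollary 4.1 and Theorem 5.1 together give the three complexity statements of Section 1.

**Remark 5.1** The exponent $p$ can be exponential in $n$ even for quadratic constraints. Let $n\ge2$ and $w_0=t$. Minimize $t$ subject to

$$g_j=w_j-w_{j-1}^2\le0\quad(1\le j\le n-1),\qquad g_0=-tw_{n-1}-\sum_{j=1}^{n-1}g_j\le0.$$

The argument for Lemma 5.1(iii) shows that the origin is simple, with $\varphi(t)=-(1/n+o(1))\,t^{2^{n-1}+1}$. It is therefore an attainable strict local minimum. Under (3.4), every infinite sequence of Algorithm 1 converging to it does so at the exact order $k^{-1/2^{n-1}}$.

## References

[1] A. A. Ahmadi and J. Zhang, Complexity aspects of local minima and related notions, *Advances in Mathematics* 397 (2022) 108119.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, On the complexity of numerical analysis, *SIAM Journal on Computing* 38 (2009) 1987-2006.

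[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[4] J. R. Birge, L. Qi and Z. Wei, A variant of the Topkis-Veinott method for solving inequality constrained optimization problems, Technical Report 97-11, University of Michigan, 1997.

[5] P. Bürgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, *Foundations of Computational Mathematics* 9 (2009) 135-170.

[6] P. Bürgisser and G. Jindal, On the hardness of PosSLP, in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2024.

[7] J. M. Cushing, Extremal tests for scalar functions of several real variables at degenerate critical points, *Aequationes Mathematicae* 13 (1975) 89-96.

[8] K. Etessami, A. Stewart and M. Yannakakis, A polynomial time algorithm for computing extinction probabilities of multitype branching processes, *SIAM Journal on Computing* 46 (2017) 1515-1553.

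[9] W. Fulton, *Intersection Theory*, 2nd ed., Springer, New York, 1998.

[10] F. Guo, D. S. Kim, L. Jiao and T.-S. Pham, On types of KKT points in polynomial optimization, arXiv:2004.12315, 2020.

[11] Z. Jia and B. Grimmer, First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points, arXiv:2212.00927, 2022.

[12] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Mathematics Doklady* 20 (1979) 1108-1111.

[13] H. T. Kung and J. F. Traub, All algebraic functions can be computed fast, *Journal of the ACM* 25 (1978) 245-260.

[14] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming* 39 (1987) 117-129.

[15] P. M. Pardalos and G. Schnitger, Checking local optimality in constrained quadratic programming is NP-hard, *Operations Research Letters* 7 (1988) 33-35.

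[16] D. Perrucci and J. Sabia, Real roots of univariate polynomials and straight line programs, *Journal of Discrete Algorithms* 5 (2007) 471-478.

[17] O. Pironneau and E. Polak, On the rate of convergence of certain methods of centers, *Mathematical Programming* 2 (1972) 230-257.

[18] S. M. Robinson, Strongly regular generalized equations, *Mathematics of Operations Research* 5 (1980) 43-62.

[19] M. Schaefer, Realizability of graphs and linkages, in: J. Pach, ed., *Thirty Essays on Geometric Graph Theory*, Springer, New York, 2013, pp. 461-482.

[20] S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics* 156 (2008) 2070-2078.

[21] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research* 34 (1986) 250-256.

[22] D. M. Topkis and A. F. Veinott, On the convergence of some feasible direction algorithms for nonlinear programming, *SIAM Journal on Control* 5 (1967) 268-279.
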